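\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}
\newtheorem{Proposition}{Proposition}
\newtheorem{Assumption}{Assumption}
\newtheorem{Remark}{Remark}

\newcommand{\Real}{\mathbb{R}}
\newcommand{\EE}{\mathrm{E}}
\newcommand{\dd}{\mathrm{d}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cLhat}{\widehat{\mathcal{L}}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cEhat}{\widehat{\mathcal{E}}}
\newcommand{\Rbar}{\bar{R}}
\newcommand{\nutil}{\tilde{\nu}}
\newcommand{\alphatil}{\tilde{\alpha}}
\newcommand{\KL}{\mathrm{KL}}

\title{Fast learning rate of neural network training by infinite dimensional Langevin dynamics: A short proof by Gaussian rotation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short proof of the excess risk bound of Suzuki (2020) for neural networks trained by infinite dimensional Langevin dynamics.
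The statistical part rests on the fact that the sum and the difference of two i.i.d.\ Gaussian vectors are independent.
This halves the inverse temperature, after which Jensen's inequality suffices. No sieve, covering number or empirical process is needed.
We also prove the optimization error bound directly, instead of importing ergodicity and weak error theorems.
The conclusion is stronger than the original one: only the term given by the concentration function remains, and neither the Bernstein condition nor third derivatives are assumed.
\end{abstract}

\section{Introduction}

A guarantee for neural network training has to control both a non-convex optimization and the risk of its output.
Suzuki \cite{suzuki} did this for finite and infinite width at once, by viewing the weights as a transportation map and training the map with Langevin dynamics in a Hilbert space.
The main result \cite[Theorem 2]{suzuki} bounds the excess risk of the $k$-th iterate by a fast statistical rate plus an optimization error $\Xi_k$.
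Suzuki and Akiyama \cite{akiyama} later used this approach to separate neural networks from kernel methods.

The proof in \cite{suzuki} is long, and we know of no other proof of the full statement.
Its statistical part extends the contraction theory of Gaussian process posteriors \cite{vaart}.
It builds a sieve with Borell's isoperimetric inequality and the Gaussian correlation inequality, and bounds the metric entropy of that sieve.
It then controls a ratio type empirical process by chaining, peeling and Talagrand's inequality.
Its optimization part relies on a geometric ergodicity theorem for the discrete chain \cite{muzellec} and on weak error estimates for stochastic partial differential equations \cite{brehier}.

Much shorter statistical arguments exist for tempered posteriors \cite{walker,zhang,bhattacharya,grunwald,wang}, where a lower bound on the prior mass is enough.
They need the learning rate to stay below a critical value.
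Suzuki's theorem allows the critical value itself, as in the ordinary Bayes posterior for the logistic loss.
At that value, prior mass alone does not imply even consistency for general priors \cite{barron}.
Gibbs measures with smooth non-convex losses were also analyzed in \cite{kuzborskij}, in finite dimension and with slower rates.

\medskip\noindent
{\bf Our contribution:} We show that, for a Gaussian prior and a smooth loss, the critical case reduces to the tempered case in a few lines. Together with a direct analysis of the dynamics, this proves the whole theorem without using any result of \cite{suzuki,muzellec,brehier}.
\begin{itemize}
\item {\bf (optimization)} We compare the iterates with a process driven by the same gradients and the same noise. Their difference is a linear discretization error, which is small uniformly in time. The entropy argument of Vempala and Wibisono \cite{vempala} then applies.
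\item {\bf (generalization)} We bound a Gaussian integral of $e^V$ by the square of a Gaussian integral of $e^{V/2}$. The device is the rotation from Fernique's theorem \cite{fernique}, which we have not seen used for this purpose. Its cost is the same determinant that appears in the usual lower bound on the normalizing constant.
\end{itemize}

\section{Problem setting and model}

Let $D_n=(x_i,y_i)_{i=1}^n$ be i.i.d.\ copies of $(X,Y)\in\Real^d\times\Real$.
For a loss $\ell$, write $\cL(f)=\EE[\ell(Y,f(X))]$ and $\cLhat(f)=\frac1n\sum_i\ell(y_i,f(x_i))$.
Let $f^*$ minimize $\cL$ over all measurable functions.

\paragraph{Network}
Let $\rho_0$ be a probability measure on $\Real^{d+1}$. Let $\cH$ be $L_2(\rho_0;\Real^d\times\Real)$ or a closed subspace of it, with norm $\|\cdot\|$.
Fix $R\ge1$ and write $\bar u=R\tanh(u/R)$, applied to each coordinate.
For $h=(h_1,h_2)\in\cH$, define
\[
f_h(x)=\int \bar h_2\,\sigma(\bar h_1^\top x)\,\dd\rho_0,\qquad
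\cE(h)=\cL(f_h)-\cL(f^*),\qquad \cEhat(h)=\cLhat(f_h)-\cLhat(f^*).
\]
A finitely supported $\rho_0$ gives a network of finite width.

\paragraph{Dynamics}
Let $(e_j)_{j\ge0}$ be an orthonormal basis of $\cH$, and let $Te_j=\mu_je_j$, where $(\mu_j)$ is non-increasing and $0<\mu_j\le c_\mu(j+1)^{-2}$.
Fix $\gamma>1/2$, so that $\sum_j\mu_j^\gamma<\infty$.
For $\lambda,\beta,\eta>0$, put
\[
A=\lambda T^{-1},\qquad S=(\mathbb I+\eta A)^{-1},\qquad G=T^{\gamma/2},\qquad U(W)=\cLhat(f_{GW}).
\]
Starting from a fixed $W_0\in\cH$, the algorithm is
\begin{equation}\label{eq:scheme}
W_{k+1}=S\Big(W_k-\eta\nabla U(W_k)+\sqrt{2\eta/\beta}\,\zeta_k\Big),
\end{equation}
where all coordinates of all the $\zeta_k$ are independent standard normal variables.
Its output is $f_{GW_k}$.
The prior $\nu$ and the Gibbs measure $\pi$ are
\[
\nu=N\big(0,(\beta A)^{-1}\big),\qquad \dd\pi\propto e^{-\beta U}\dd\nu .
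\]

\begin{Assumption}\label{ass}~
\begin{itemize}
\item[\rm(i)] {\rm(Smoothness)} $\|x\|\le D$ on the support of $X$, and $\sigma\in\mathcal C^2(\Real)$ with $|\sigma|\le1$. For $y$ in the support of $Y$, $\ell(y,\cdot)$ is $\mathcal C^2$ and its first two derivatives are bounded by $B$ on $[-R,R]$.
\item[\rm(ii)] {\rm(Boundedness)} $0\le\ell(Y,f(X))\le\Rbar$ almost surely, for $f=f^*$ and for every $f=f_h$.
\item[\rm(iii)] {\rm(Predictor condition)} $\beta\le n$, and for every $h\in\cH$,
\[
\EE\exp\Big(-\tfrac\beta n\big[\ell(Y,f_h(X))-\ell(Y,f^*(X))\big]\Big)\le1 .
\]
\end{itemize}
\end{Assumption}

These conditions hold in the setting of \cite[Theorem 2]{suzuki}, where the normalization $|\sigma|\le1$ is used implicitly.
That theorem assumes (iii) conditionally on $X$; the averaged form above is the central condition of \cite{erven}.
It also assumes a Bernstein condition, bounded third derivatives, smoothness of the conditional risk and $\beta>\eta$. We do not need these further hypotheses.

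The architecture enters the proof only through the following lemma.

\begin{Lemma}\label{lem:smooth}
Under Assumption \ref{ass}, there is a constant $K=K(d,R,D,B,\sigma)$ such that, for $F=\cE$ and $F=\cEhat$, the gradient $\nabla F$ is bounded by $K$ and is $K$-Lipschitz on $\cH$. Consequently,
\begin{equation}\label{eq:second}
|F(h+z)+F(h-z)-2F(h)|\le K\|z\|^2\qquad(h,z\in\cH).
\end{equation}
\end{Lemma}

This is the chain rule; see Appendix \ref{app:smooth}.
By continuity and separability, the null set in (ii) can be chosen independently of $h$. We discard it from now on.

\section{Optimization error bound}

Put $m=\min\{\lambda/\mu_0,1\}$.
We first recall the error term of \cite{suzuki}. For $0<a<1/4$, it is
\begin{gather*}
\Xi_k=C_1\Big[C_{W_0}e^{-\Lambda^*_\eta\eta k}+\frac{\sqrt\beta}{\Lambda_0^*}\eta^{1/2-a}\Big],\\
\Lambda^*_\eta=\frac{m\delta}{8\log\big(\kappa(\bar V_\eta+1)/(1-\delta)\big)},\qquad
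C_{W_0}=\kappa(\bar V_\eta+1)+\frac{\sqrt2(\Rbar+b)}{\sqrt\delta}.
\end{gather*}
Here $b=\mu_0B'/\lambda+c_\mu/(\beta\lambda)$ for a fixed bound $B'>0$ on $\|\nabla U\|$, and
\[
\kappa=(b\vee1)+1,\qquad
\bar V_\eta=\frac{4(b\vee1)}{\sqrt{(1+\varrho_\eta)/2}-\varrho_\eta},\qquad
\varrho_\eta=(1+\lambda\eta/\mu_0)^{-1/\eta},\qquad \varrho_0=e^{-\lambda/\mu_1}.
\]
The constant $C_1$ does not depend on $n,\beta,\lambda,\eta,k$.
The number $\delta\in(0,1)$ is specified in \cite{suzuki} only through $\delta=\Omega(\exp(-\Theta(\mathrm{poly}(\lambda^{-1})\beta)))$.
We take the explicit value
\[
\delta=e^{-\beta\Rbar},
\]
which meets this requirement. The proof also works for every smaller $\delta$.

\begin{Proposition}\label{prop:opt}
Suppose that Assumption \ref{ass} holds and $\beta\ge1$. Let $\Lambda=me^{-\beta\Rbar}$. Conditionally on $D_n$, for all $\eta>0$ and $k\ge0$,
\begin{equation}\label{eq:opt}
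\big|\EE_{W_k}[\cE(GW_k)]-\EE_{W\sim\pi}[\cE(GW)]\big|
\le C_0\Big(\frac{\sqrt\beta}{m}e^{-\Lambda\eta k/2}+\sqrt{\frac{\beta\eta}{\Lambda}}\Big),
\end{equation}
where $C_0$ depends only on $K,\Rbar,\gamma,c_\mu$ and an upper bound on $\|W_0\|$.
Moreover, the left side is at most $\Xi_k$, with $C_1$ depending only on $C_0,\Rbar,B'$.
\end{Proposition}

Appendix \ref{app:opt} contains the proof.
It needs neither an invariant measure for the discrete chain nor an infinite dimensional diffusion.

\section{Generalization error analysis}

\paragraph{Excess risk bound}
The law of $GW$ under $\nu$ is $\nutil=N(0,T^{\gamma+1}/(\beta\lambda))$.
Write $\|g\|_*^2=\sum_j\mu_j^{-(\gamma+1)}\langle g,e_j\rangle^2\in[0,\infty]$; this is the squared norm of the space $\cH_{\tilde K}$ in \cite{suzuki}.
The concentration function and its critical radius are
\begin{align*}
\phi_{\beta,\lambda}(\epsilon)&=\inf_{g:\ \cE(g)\le\epsilon^2}\beta\lambda\|g\|_*^2-\log\nutil(\{h:\|h\|\le\epsilon\})+\log2,\\
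\epsilon_0&=\inf\{\epsilon>0:\phi_{\beta,\lambda}(\epsilon)\le\beta\epsilon^2\},
\end{align*}
with $\inf\emptyset=\infty$.

\begin{Theorem}\label{thm:main}
Suppose that Assumption \ref{ass} holds, and let $C=(3+2K)(1+2e^{\Rbar/2})$. Then
\begin{equation}\label{eq:main}
\EE_{D_n}\big[\EE_{W_k}[\cL(f_{GW_k})]-\cL(f^*)\big]\le C\epsilon_0^2+\Xi_k .
\end{equation}
In particular, let $\alphatil=1/\{2(\gamma+1)\}$, $0<\theta<1-\alphatil$, $0<s\le1$ and $\epsilon^*=\epsilon_0\vee n^{-1/(2-s)}$. Then the left side of \eqref{eq:main} is at most
\begin{equation}\label{eq:original}
C\Big[{\epsilon^*}^2\vee\Big(\tfrac\beta n{\epsilon^*}^2+n^{-\frac1{1+\alphatil/\theta}}(\lambda\beta)^{\frac{2\alphatil/\theta}{1+\alphatil/\theta}}\Big)^{\frac1{2-s}}\vee\frac1n\Big]+\Xi_k .
\end{equation}
\end{Theorem}

The bound \eqref{eq:original} is the conclusion of \cite[Theorem 2]{suzuki}, where $s$ is the exponent in the Bernstein condition.
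We deduce the theorem from Proposition \ref{prop:opt} and the following oracle inequality.

\begin{Proposition}\label{prop:oracle}
Suppose that Assumption \ref{ass} holds. Let $c=(1+2e^{\Rbar/2})^{-1}$ and
$\Gamma=\sum_j\log(1+2K\mu_j^{\gamma+1}/\lambda)$. Then
\begin{equation}\label{eq:oracle}
c\,\EE_{D_n}\EE_{W\sim\pi}[\cE(GW)]\le\inf_{g\in\cH}\Big\{\cE(g)+\frac\lambda2\|g\|_*^2\Big\}+\frac\Gamma\beta .
\end{equation}
\end{Proposition}

Both results are proved in Appendix \ref{app:stat}.
Log-determinants such as $\Gamma$ are familiar from cumulative loss bounds for Gaussian process prediction \cite{kakade}. Here $\Gamma$ controls the risk of a single draw from the final Gibbs measure.

\begin{Remark}
The proofs apply to any model that satisfies Assumption \ref{ass}\,(ii), (iii) and the conclusion of Lemma \ref{lem:smooth}.
Suzuki states and proves the theorem with the two layer model in view, and comments that the statistical analysis extends to models that are Lipschitz in $h$.
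Our route to other models needs a Lipschitz gradient. Smoothness of the loss in the parameter is required in \cite{suzuki} as well, for the term $\Xi_k$.
\end{Remark}

\paragraph{Example: Regression}
Let $\ell(y,u)=(y-u)^2$ and let $Y$ be $f_{h^*}(X)$ plus independent centered noise bounded by $M$.
Suppose that $\sum_j\mu_j^{-\theta(\gamma+1)}\langle h^*,e_j\rangle^2<\infty$ for some $0<\theta\le1$, and that $1\le\beta\le n\min\{1,1/(2M^2)\}$. Then
\begin{equation}\label{eq:reg}
\EE_{D_n}\EE_{W_k}[\cE(GW_k)]\lesssim\lambda^\theta+\lambda^{-\alphatil}\beta^{-1}+\Xi_k
\end{equation}
(see Appendix \ref{app:reg}).
This is the regression bound of \cite{suzuki} without its term involving $\lambda\beta$.
For $\beta\asymp n$ and $\lambda=n^{-1/(\theta+\alphatil)}$, the statistical error is $O(n^{-\theta/(\theta+\alphatil)})$.

\section{Conclusion}

Suzuki's excess risk bound follows from a Gaussian rotation, a scalar moment inequality and a standard entropy estimate.
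For a smooth bounded loss and a Gaussian prior, the critical temperature needs no more machinery than a tempered one.
As in \cite{suzuki}, the guaranteed number of iterations is exponential in $\beta$, so the result does not show that training is efficient.

\appendix
\begin{center}{\bf\Large Appendix}\end{center}

\section{Proof of Lemma \ref{lem:smooth}}\label{app:smooth}

We have $f_h(x)=\int\psi_x\circ h\,\dd\rho_0$ with $\psi_x(u_1,u_2)=\bar u_2\,\sigma(\bar u_1^\top x)$.
The clipping and its first two derivatives are bounded, and $|\bar u_1^\top x|\le\sqrt d RD$.
Hence the gradient and the Hessian of $\psi_x$ are bounded by some $K_0=K_0(d,R,D,\sigma)$.
Taylor's formula gives
\[
\big|f_{h+z}(x)-f_h(x)-\langle\nabla\psi_x\circ h,z\rangle_{L_2(\rho_0)}\big|\le K_0\|z\|^2/2 .
\]
So the gradient of $h\mapsto f_h(x)$ is the projection of $\nabla\psi_x\circ h$ onto $\cH$. It is bounded by $K_0$ and is $K_0$-Lipschitz in $h$.
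Since $|f_h(x)|\le R$, the gradient of $h\mapsto\ell(y,f_h(x))$ is bounded by $K=B(K_0+K_0^2)$ and is $K$-Lipschitz.
Averaging over $(x,y)$ preserves both properties.
Finally, \eqref{eq:second} follows from
\[
F(h+z)+F(h-z)-2F(h)=\int_0^1\langle\nabla F(h+tz)-\nabla F(h-tz),z\rangle\,\dd t. \tag*{\qedsymbol}
\]

\section{Proof of Proposition \ref{prop:opt}}\label{app:opt}

We condition on $D_n$ throughout.
The left side of \eqref{eq:opt} is at most $\Rbar$, so in proving \eqref{eq:opt} we may assume $\eta\le1$.
The symbol $\lesssim$ hides constants with the same dependence as $C_0$.
Lemma \ref{lem:smooth} and $\nabla U(W)=G\nabla\cEhat(GW)$ give
\begin{equation}\label{eq:gradU}
\|\nabla U(W)\|\lesssim1,\qquad\|\nabla U(W)-\nabla U(W')\|\lesssim\|G(W-W')\| .
\end{equation}

In Steps 1 and 2 we assume that $\cH$ is finite dimensional, and we use two standard facts.
Write $I(p\|\pi)=\int\|\nabla\log(\dd p/\dd\pi)\|^2\dd p$.

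The first fact is the \emph{logarithmic Sobolev inequality}.
A Gaussian measure $\nu$ with covariance at most $\omega\mathbb I$ satisfies $\KL(p\|\nu)\le\frac\omega2I(p\|\nu)$ for all $p$ \cite{gross}.
Reweighting the measure by $e^{-F}$ multiplies the constant by at most $e^{\sup F-\inf F}$ \cite{holley}.
Taking $\omega=1/(\beta m)$ and $F=\beta U$, we get
\begin{equation}\label{eq:lsi}
\Lambda\,\KL(p\|\pi)\le\frac1{2\beta}I(p\|\pi).
\end{equation}

The second fact is \emph{entropy dissipation}.
Let $v_t(z)$ be bounded and measurable. Let $(p_t)$ be a weakly continuous flow of probability measures, with locally bounded second moments, that solves
\begin{equation}\label{eq:fp}
\partial_tp_t=\beta^{-1}\Delta p_t-\mathrm{div}\big(p_t\,(\beta^{-1}\nabla\log\pi+v_t)\big)
\end{equation}
in the weak sense. Here $\beta^{-1}\nabla\log\pi(z)=-Az-\nabla U(z)$. Then, for all $0\le t_0<t_1$,
\begin{equation}\label{eq:diss}
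\KL(p_{t_1}\|\pi)+\frac1{2\beta}\int_{t_0}^{t_1}I(p_t\|\pi)\,\dd t
\le\KL(p_{t_0}\|\pi)+\frac\beta2\int_{t_0}^{t_1}\!\!\int\|v_t\|^2\dd p_t\,\dd t .
\end{equation}
This is Young's inequality applied to the usual identity
$\frac{\dd}{\dd t}\KL(p_t\|\pi)=-\beta^{-1}I(p_t\|\pi)+\int\langle v_t,\nabla\log\frac{\dd p_t}{\dd\pi}\rangle\dd p_t$.
For weak solutions it is a special case of \cite[Lemma 3.1 and Remark 3.3]{lacker}, which builds on \cite{bogachev}.

\medskip\noindent{\bf Step 1: A process that stays close to the iterates.}
Let $\xi$ be a standard Brownian motion with $\xi_{(k+1)\eta}-\xi_{k\eta}=\sqrt\eta\,\zeta_k$, and let $Z_0\sim\nu$ be independent of $\xi$. Define
\[
\dd J_t=-\nabla U(W_{\lfloor t/\eta\rfloor})\,\dd t+\sqrt{2/\beta}\,\dd\xi_t,\qquad
\dd Z_t=-AZ_t\,\dd t+\dd J_t .
\]
Fix $t$ and let $k=\lfloor t/\eta\rfloor$. Solving this linear equation and iterating \eqref{eq:scheme}, we obtain
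\begin{equation}\label{eq:duhamel}
Z_t=e^{-tA}Z_0+\int_0^te^{-(t-s)A}\dd J_s,\qquad
W_k=S^kW_0+\int_0^{k\eta}S^{k-\lfloor s/\eta\rfloor}\dd J_s .
\end{equation}
Consider the $j$-th coordinate, and put $q=\lambda/\mu_j$ and $r=(1+\eta q)^{-1}$. For $s\in(-\infty,t]$, let
\[
w_1(s)=e^{-q(t-s)},\qquad w_2(s)=r^{k-\lfloor s/\eta\rfloor}\mathbf 1_{\{s<k\eta\}},\qquad w_3(s)=r^{(k-1-\lfloor s/\eta\rfloor)_+}.
\]
The first two are the kernels in \eqref{eq:duhamel}.
Since $e^{-q\eta}\le r$, we have $0\le w_1,w_2\le w_3\le1$.
Summing geometric series gives $\int w_1=\int w_2=1/q$ and $\int w_3\le1/q+2\eta$. Therefore
\[
\int|w_1-w_2|^2\le\int|w_1-w_2|\le\int(w_3-w_1)+\int(w_3-w_2)\le4\eta .
\]
By \eqref{eq:gradU} and the It\^o isometry, the $j$-th coordinates of the two integrals in \eqref{eq:duhamel} have mean square difference $\lesssim\eta^2+\eta/\beta\lesssim\eta$, uniformly in $j$ and $t$.
After applying $G$, these errors sum to $\lesssim\eta\sum_j\mu_j^\gamma\lesssim\eta$.

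For the initial terms, we have $\EE\|GZ_0\|^2\lesssim1/m$ and $\|e^{-tA}\|\le e^{-mt}$.
Also $\|S^k\|\le(1+m\eta)^{-k}\lesssim e^{-2mt/3}$, because $\log(1+x)\ge2x/3$ on $[0,1]$. Hence
\begin{equation}\label{eq:track}
\EE\|G(Z_t-W_{\lfloor t/\eta\rfloor})\|^2\lesssim m^{-1}e^{-4mt/3}+\eta\qquad(t\ge0).
\end{equation}

\medskip\noindent{\bf Step 2: The law of this process is close to $\pi$.}
By It\^o's formula, the law $p_t$ of $Z_t$ solves \eqref{eq:fp} with the bounded field
\[
v_t(z)=\EE\big[\nabla U(Z_t)-\nabla U(W_{\lfloor t/\eta\rfloor})\,\big|\,Z_t=z\big].
\]
By Jensen's inequality and \eqref{eq:gradU}, the bound \eqref{eq:track} also holds for $\int\|v_t\|^2\dd p_t$.
Moreover $\KL(p_0\|\pi)\le\beta\Rbar$, since $\dd\nu/\dd\pi\le e^{\beta\Rbar}$.
Now \eqref{eq:lsi}, \eqref{eq:diss} and Gr\"onwall's lemma give
\[
\KL(p_t\|\pi)\lesssim\beta e^{-\Lambda t}+\beta\int_0^te^{-\Lambda(t-s)}\big(m^{-1}e^{-4ms/3}+\eta\big)\dd s
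\lesssim\frac{\beta}{m^2}e^{-\Lambda t}+\frac{\beta\eta}\Lambda,
\]
where we used $\Lambda\le m\le1$.
By Lemma \ref{lem:smooth} and Pinsker's inequality, the left side of \eqref{eq:opt} is at most
\[
K\,\EE\|G(Z_{k\eta}-W_k)\|+\Rbar\sqrt{\KL(p_{k\eta}\|\pi)/2}.
\]
Together with \eqref{eq:track}, this proves \eqref{eq:opt} with a constant that does not depend on the dimension.

\medskip\noindent{\bf Step 3: Infinite dimension.}
Let $P_N$ be the projection onto the span of $e_0,\dots,e_{N-1}$.
Apply the finite dimensional result on this span, with initial point $P_NW_0$, gradient $P_N\nabla U$ and noise $P_N\zeta_k$.
The operator $S$ is Hilbert--Schmidt, so $S\zeta_k\in\cH$ almost surely.
Since $\nabla U$ is continuous, induction on $k$ shows that the $k$-th iterate converges almost surely to $W_k$ as $N\to\infty$.
The Gibbs average on the span is
\[
\int\cE(GP_NW)e^{-\beta U(P_NW)}\dd\nu\Big/\int e^{-\beta U(P_NW)}\dd\nu .
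\]
By bounded convergence, both expectations in \eqref{eq:opt} pass to the limit.

\medskip\noindent{\bf Step 4: Comparison with $\Xi_k$.}
Since $\kappa\ge2$, $\bar V_\eta,\bar V_0\ge4$ and $\delta\le e^{-\beta\Rbar}$, we have
\[
\Lambda^*_\eta,\Lambda^*_0\le\Lambda/2\le1,\qquad
C_{W_0}\ge(\Rbar+B'\mu_0/\lambda)e^{\beta\Rbar/2}\ge\min\{\Rbar,B'\}\frac{\sqrt{\beta\Rbar}}m .
\]
For $\eta\le1$ and a large enough $C_1$, each term of \eqref{eq:opt} is therefore at most the corresponding term of $\Xi_k$.
For $\eta>1$ we have $\Xi_k\ge C_1$, so $C_1\ge\Rbar$ suffices. \qed

\section{Proofs of the excess risk bounds}\label{app:stat}

\subsection{Two bounds on a Gaussian integral}

Integrating one coordinate at a time gives
\begin{equation}\label{eq:det}
\int e^{-\beta K\|z\|^2}\dd\nutil(z)=\prod_j\big(1+2K\mu_j^{\gamma+1}/\lambda\big)^{-1/2}=e^{-\Gamma/2}.
\end{equation}

\begin{Lemma}\label{lem:gauss}
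Let $V:\cH\to\Real$ be bounded and measurable, with $|V(h+z)+V(h-z)-2V(h)|\le2\beta K\|z\|^2$ for all $h,z$. Let $\|g\|_*<\infty$. Then
\begin{align}
\log\int e^V\dd\nutil&\le2\log\int e^{V(\sqrt2h)/2}\,\dd\nutil(h)+\frac\Gamma2,\label{eq:upper}\\
\log\int e^V\dd\nutil&\ge V(g)-\frac{\beta\lambda}2\|g\|_*^2-\frac\Gamma2.\label{eq:lower}
\end{align}
\end{Lemma}

\begin{proof}
Let $h$ and $z$ be independent with law $\nutil$. By hypothesis,
\[
e^{V(h)}\,e^{-\beta K\|z\|^2}\le e^{V(h+z)/2}\,e^{V(h-z)/2}.
\]
The vectors $h+z$ and $h-z$ are jointly Gaussian and uncorrelated, hence independent, and each has the law of $\sqrt2h$.
So the expectations of both sides factorize, and \eqref{eq:det} gives \eqref{eq:upper}.

The lower bound uses the classical symmetrization for shifted Gaussian measures (see, e.g., \cite{kuelbs}).
The Cameron--Martin formula states that
\[
e^{\beta\lambda\|g\|_*^2/2}\int e^V\dd\nutil=\EE\big[e^{V(g+z)-\hat g(z)}\big],\qquad
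\hat g(z)=\beta\lambda\sum_j\mu_j^{-(\gamma+1)}\langle g,e_j\rangle\langle z,e_j\rangle .
\]
The law of $z$ is symmetric and $\hat g$ is odd. Averaging over $\pm z$ and using the arithmetic--geometric mean inequality, we get
\[
\EE\big[e^{V(g+z)-\hat g(z)}\big]\ge\EE\big[e^{(V(g+z)+V(g-z))/2}\big]\ge e^{V(g)}\,\EE\big[e^{-\beta K\|z\|^2}\big]=e^{V(g)-\Gamma/2}.\qedhere
\]
\end{proof}

\subsection{Proof of the oracle inequality (Proposition \ref{prop:oracle})}

Put $V=\beta(c\cE-\cEhat)$.

\medskip\noindent{\bf Step 1: Half the inverse temperature.}
We claim that
\begin{equation}\label{eq:half}
\EE_{D_n}\big[e^{V(h)/2}\big]\le1\qquad\text{for every }h\in\cH .
\end{equation}
This is a form of the known comparison between excess risk and Hellinger distance \cite{zhang,grunwald}.
To prove it, let $u=\exp\big(-\frac\beta{2n}[\ell(Y,f_h(X))-\ell(Y,f^*(X))]\big)$.
Assumption \ref{ass} gives $u\ge e^{-\Rbar/2}$ and $\EE[u^2]\le1$. The latter implies $\EE[(1-u)^2]\le2(1-\EE[u])$.
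Since $-\log u\le1/u-1=(1-u)+(1-u)^2/u$,
\[
\frac\beta{2n}\cE(h)=\EE[-\log u]\le(1+2e^{\Rbar/2})(1-\EE[u]).
\]
Thus $\EE[u]\le\exp(-\frac{c\beta}{2n}\cE(h))$.
By independence, $\EE_{D_n}[e^{-\beta\cEhat(h)/2}]=(\EE[u])^n\le e^{-c\beta\cE(h)/2}$, which is \eqref{eq:half}.

\medskip\noindent{\bf Step 2: The full inverse temperature.}
By \eqref{eq:second} and $c\le1$, Lemma \ref{lem:gauss} applies to both $V$ and $-\beta\cEhat$.
Fix a non-random $g$ with $\|g\|_*<\infty$.
We use Jensen's inequality, then \eqref{eq:upper} for $V$ and \eqref{eq:lower} for $-\beta\cEhat$:
\begin{align*}
c\beta\,\EE_{W\sim\pi}[\cE(GW)]
&\le\log\EE_{W\sim\pi}\big[e^{c\beta\cE(GW)}\big]
=\log\int e^V\dd\nutil-\log\int e^{-\beta\cEhat}\dd\nutil\\
&\le2\log\int e^{V(\sqrt2h)/2}\,\dd\nutil(h)+\beta\cEhat(g)+\frac{\beta\lambda}2\|g\|_*^2+\Gamma .
\end{align*}
Take the expectation over $D_n$.
The first term in the last line has expectation at most $0$, by Jensen's inequality, Fubini's theorem and \eqref{eq:half}.
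Also $\EE_{D_n}[\cEhat(g)]=\cE(g)$.
Dividing by $\beta$ and taking the infimum over $g$ gives \eqref{eq:oracle}. \qed

\subsection{Proof of the main bound (Theorem \ref{thm:main})}

If $\beta<1$, then $\phi_{\beta,\lambda}\ge\log2$ forces $\epsilon_0^2\ge\log2$. Hence $C\epsilon_0^2\ge\Rbar$ and \eqref{eq:main} is trivial.

Let $\beta\ge1$, and take any $\epsilon>0$ with $\phi_{\beta,\lambda}(\epsilon)\le\beta\epsilon^2$.
Restricting the integral in \eqref{eq:det} to the ball of radius $\epsilon$ gives
\[
\Gamma\le2\beta K\epsilon^2-2\log\nutil(\{h:\|h\|\le\epsilon\}).
\]
Restrict the infimum in \eqref{eq:oracle} to those $g$ with $\cE(g)\le\epsilon^2$. The right side of \eqref{eq:oracle} is then at most
\[
(1+2K)\epsilon^2+2\phi_{\beta,\lambda}(\epsilon)/\beta\le(3+2K)\epsilon^2 .
\]
Taking the infimum over such $\epsilon$ yields $\EE_{D_n}\EE_{W\sim\pi}[\cE(GW)]\le C\epsilon_0^2$.
Proposition \ref{prop:opt} now gives \eqref{eq:main}, and \eqref{eq:original} follows because $\epsilon_0\le\epsilon^*$. \qed

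\subsection{Derivation of the regression rate \eqref{eq:reg}}\label{app:reg}

Here $f^*=f_{h^*}$, and the conditions on the loss in Assumption \ref{ass}\,(i), (ii) hold because $|Y|\le R+M$.
For (iii), put $\tau=\beta/n$ and $t=f_h(X)-f^*(X)$.
By Hoeffding's lemma, the expectation in (iii), conditioned on $X$, is at most $\exp(-\tau t^2+2\tau^2M^2t^2)\le1$.

Let $g$ be the projection of $h^*$ onto the span of those $e_j$ with $\mu_j^{\gamma+1}\ge\lambda$.
The assumption on $h^*$ gives $\|g-h^*\|^2+\lambda\|g\|_*^2\lesssim\lambda^\theta$, and Appendix \ref{app:smooth} gives $\cE(g)=\EE[(f_g(X)-f_{h^*}(X))^2]\le K_0^2\|g-h^*\|^2$. Finally,
\[
\Gamma\le\int_0^\infty\log\big(1+2Kc_\mu^{\gamma+1}\lambda^{-1}x^{-1/\alphatil}\big)\,\dd x\lesssim\lambda^{-\alphatil}.
\]
Propositions \ref{prop:opt} and \ref{prop:oracle} now give \eqref{eq:reg}. \qed

\end{document}
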